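# The Finite Horizon Impulse Control Problem with a Limited Number of Interventions: the Exact Price of the Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider impulse control of a time-homogeneous multidimensional diffusion when at most $n$ interventions are allowed on $[0,T]$. The data are bounded, and interventions send the state into a compact set on which the diffusion is non-degenerate. The cost is any nonnegative uniformly continuous function of state and target that satisfies the triangle inequality. For almost every ratio $T/n$ at which the budget is binding, we show that the value falls short of its stationary relaxation by $\frac\beta2\log n+o(\log n)$, where $\beta$ is a curvature times a variance. We also treat the critical window. For almost every fixed cost at which intervening pays, and provided the optimal stationary law of the targets is unique, the gap between the unconstrained and constrained values converges there to $-\beta\log\mathcal N(z)$, where $\mathcal N$ is the Gaussian distribution function.

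## 1. Introduction

In an impulse control problem a random system evolves freely and is moved, at a cost, at chosen stopping times. Such problems arise in cash management, exchange rate policy and harvesting, see [2, 12], and in event-triggered control, see [1, 15]. Often the number of interventions is itself limited.

The usual approach is through quasi-variational inequalities (Bensoussan and Lions [2], Tang and Yong [16]). With horizon $T$, fixed cost $k\ge0$ and at most $n$ interventions, the value functions solve the cascade

$$\min\{\partial_TV_k^n-\mathcal LV_k^n-f,\;V_k^n-\mathcal MV_k^{n-1}+k\}=0,\tag{1.1}$$

where $\mathcal L$ is the generator and $\mathcal M$ the intervention operator. El Asri and Mazid [5] use this cascade to handle general state-dependent costs. They show that it increases to the unconstrained value $V_k$, but give no rate. The purpose of this paper is to determine what the budget costs when $n$ is comparable with $T$.

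The known rates do not reach this regime. They are geometric for discounted problems (Hanouzet and Joly [9]), and $C_T/n$ on a fixed horizon, by counting interventions. The closest work is that of Rabi, Moustakides and Baras [15], who solve the cascade exactly for a scalar Brownian motion with quadratic loss. In online allocation and pricing, losses of logarithmic order are known (Lueker [11], Jasin [10], Bray [4], Wang and Wang [17]), and Gnedin and Seksenbayev [7] find the exact coefficient for online increasing subsequences. These works rely on two facts: (i) successive periods are linked only through the remaining resources; (ii) the relaxed problem is explicit or is assumed regular. With a state-dependent cost neither is available.

We assume bounded time-homogeneous data, a compact target set on which the diffusion is non-degenerate, and the triangle inequality for the cost. Let $F(m)$ be the best reward per intervention of a stationary policy with mean time $m$ between interventions. Let $v(m)$ be the least asymptotic variance of the intervention times among the policies attaining it, and put $\beta=|F''(m)|\,v(m)$. We prove two results.

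* For almost every $m$ at which the budget is binding (Definition 2.2),
$$V_0^n(mn,x)=nF(m)-\tfrac\beta2\log n+o(\log n).\tag{1.2}$$
No uniqueness, mixing or smoothness of optimal policies is assumed (Theorem 5.2).
* Take a fixed cost $k$ at which intervening pays, and let $m$ be the optimal mean time between interventions. For almost every such $k$, if the optimal stationary law of the targets is unique, then
$$V_k(T,x)-V_k^n(T,x)\to-\beta\log\mathcal N(z)\quad\text{as } n\to\infty,\ \frac{mn-T}{\sqrt{nv(m)}}\to z.\tag{1.3}$$
Here $\beta$ may be infinite (Theorem 6.4). The uniqueness condition is generic (Remark 2).

So the price of a critical budget is $-\beta$ times the logarithm of the normal approximation to the probability of meeting it by chance. To our knowledge, neither formula was known for general impulse control problems.

There are two main difficulties. First, optimal policies may be non-unique and may have several recurrent classes. We use Harnack's inequality to show that the optimal stationary policies nevertheless admit a bounded martingale decomposition in the sense of Gordin [8]. Second, the data are merely continuous, so nothing depends smoothly on the Lagrange multiplier. We replace smoothness by Lebesgue density arguments. Both formulas then follow from one central limit theorem for nearly optimal controls. Three ideas are borrowed: re-solving the relaxed problem along the way [10], testing with the solution of the limit equation [14], and the logarithmic transformation [3].

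The paper is organized as follows. Section 2 contains the assumptions and definitions. Section 3 studies the stationary problem, and Section 4 proves the central limit theorem. Sections 5 and 6 prove (1.2) and (1.3).

## 2. Assumptions and formulation of the problem

Throughout, $\|\cdot\|$ is the supremum norm and $C$ is a constant that may change from line to line. Between interventions the state in $\mathbb R^d$ follows

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad\mathcal L=\langle b,\nabla\rangle+\tfrac12\mathrm{tr}[\sigma\sigma^*\nabla^2].\tag{2.1}$$

An intervention moves the state to a point of a nonempty compact set $Y\subset\mathbb R^d$. The following assumptions are in force throughout.

**[H1]** $b$ and $\sigma$ are bounded and Lipschitz.

**[H2]** $f,g:\mathbb R^d\to\mathbb R$ are bounded and uniformly continuous.

**[H3]** $c:\mathbb R^d\times Y\to[0,\infty)$ is bounded and uniformly continuous, and $c(x,z)\le c(x,y)+c(y,z)$ for $x\in\mathbb R^d$ and $y,z\in Y$.

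**[H4]** $\sigma\sigma^*(y)$ is invertible for every $y\in Y$.

**Remark 1.** The cost $c$ may vanish, or may contain a fixed part. Compact target sets are customary in long-run problems, see [13]. For periodic data, taking a period cell for $Y$ allows every jump on the torus. $\Box$

A control consists of a filtered probability space carrying $W$, stopping times $0=T_0\le T_1\le\cdots$, and $\mathcal F_{T_j}$-measurable targets $y_j\in Y$, $j\ge1$. Let $x_j$ be the state just before the $j$-th intervention. For $X_0=x$ and $k\ge0$, the gain is

$$J=\mathbb E\Big[\int_0^Tf(X_s)\,ds-\sum_{j\ge1:\,T_j\le T}\big(k+c(x_j,y_j)\big)+g(X_T)\Big].$$

Let $V_k^n(T,x)$ be its supremum over controls with at most $n$ interventions. Put $V_k=\sup_nV_k^n$ and $\mathcal Mh(x)=\max_{y\in Y}[h(y)-c(x,y)]$.

We use the following classical facts, see [2, 5, 12]. The function $V_k^n$ is the value of the optimal stopping problem with obstacle $\mathcal MV_k^{n-1}-k$. In particular it is unchanged if only the Brownian filtration is allowed. For $k>0$, $V_k^n\to V_k$ uniformly for bounded $T$, and $V_k$ satisfies the dynamic programming principle.

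**Definition 2.1.** A *cycle* is a triple $(y,\tau,y')$ on such a space, where $y$ is an $\mathcal F_0$-measurable starting point for (2.1), $\tau$ is an integrable stopping time, and $y'\in Y$ is $\mathcal F_\tau$-measurable. Its reward is

$$R=\int_0^\tau f(X_s)\,ds-c(X_\tau,y').$$

It is *stationary* if $y$ and $y'$ have the same law. $\Box$

A control with integrable intervention times is a sequence of cycles, with lengths $\tau_j=T_j-T_{j-1}$ and rewards $R_j$. A stationary cycle can be *repeated*, by using at each step its conditional law given the starting point. This gives a stationary Markov sequence of cycles.

**Definition 2.2.** For $m\ge0$ and $\lambda\in\mathbb R$ let

$$F(m)=\sup\{\mathbb ER:\ \text{stationary cycles with }\mathbb E\tau=m\},\qquad\Phi(\lambda)=\sup_{m\ge0}\,[F(m)-\lambda m],$$

$$v(m)=\inf\ \liminf_{n\to\infty}\frac{\operatorname{Var}T_n}{n},\qquad\lambda_0=\inf_{t>0}\ \sup_x\frac1t\,\mathbb E_x\int_0^tf(X_s)\,ds.$$

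The infimum defining $v(m)$ is over repeated stationary cycles with $\mathbb E\tau=m$ and $\mathbb ER=F(m)$. In the definition of $\lambda_0$ the diffusion is uncontrolled. We call $m>0$ *binding* if $F'(m)$ exists and

$$\lambda_0<F'(m)<F(m)/m.\qquad\Box$$

The first inequality says that time is worth more than it earns without control. The second says that one more intervention has the positive value $F(m)-mF'(m)$.

The function $F$ is finite, and it is concave because cycles can be mixed. Second derivatives of $F$ and $\Phi$ are understood as derivatives of their monotone first derivatives. They exist almost everywhere.

## 3. The stationary impulse control problem

### 3.1. The ergodic equation

**Lemma 3.1.** *Let $\lambda>\lambda_0$. There are a constant $\phi$ and a bounded uniformly continuous function $u$, with $\max_Yu=0$, such that*

$$u(x)+\phi=\sup_{\mathbb E\tau<\infty}\mathbb E_x\Big[\int_0^\tau(f(X_s)-\lambda)\,ds+\mathcal Mu(X_\tau)\Big].\tag{3.1}$$

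*The process $u(X_t)+\int_0^t(f-\lambda)\,ds$ is a supermartingale. It is a martingale up to the entry time into $\{u+\phi=\mathcal Mu\}$, and this time is integrable. For $\lambda$ in a compact subset of $(\lambda_0,\infty)$, the triples $(\lambda,\phi,u)$ form a compact set for the supremum norm.*

*Proof.* Choose $\lambda_1<\lambda$ and $t_1$ with $\sup_x\mathbb E_x\int_0^{t_1}f\,ds\le\lambda_1t_1$. Rounding $\tau$ up to a multiple of $t_1$ gives

$$\mathbb E\Big[\int_0^\tau(f-\lambda)\,ds\,\Big|\,\mathcal F_0\Big]\le C-(\lambda-\lambda_1)\,\mathbb E[\tau|\mathcal F_0].\tag{3.2}$$

For $h\in C(Y)$, let $\mathcal S_\lambda h$ be the right side of (3.1) with $h$ in place of $u$. The oscillation and the modulus of continuity of $\mathcal Mh$ are bounded independently of $h$. By (3.2), only times with $\mathbb E\tau\le C$ matter, and replacing $\tau$ by $\tau\wedge t$ loses at most $C\,\mathbb P(\tau>t)\le C/t$.

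On a finite horizon the values are equicontinuous in $x$, by [H1]–[H3]. Hence the functions $\mathcal S_\lambda h-\max_Yh$ are uniformly bounded and equicontinuous, locally uniformly in $\lambda$. Moreover $\mathcal S_\lambda h$ is continuous in $(\lambda,h)$ for the supremum norm on $\mathbb R^d$. Schauder's theorem for $h\mapsto\mathcal S_\lambda h-\max_Y\mathcal S_\lambda h$ on $C(Y)$ gives a solution, and the Arzelà–Ascoli theorem on $Y$ gives compactness.

The martingale statements are classical on a finite horizon. They pass to the limit because the optimal times increase with the horizon and have bounded means. $\Box$

We call $u$ a *bias* at $\lambda$. The *regret* of a cycle is

$$\rho=\mathbb E[u(y)+\phi+\lambda\tau-R-u(y')\,|\,\mathcal F_0]\ \ge0.$$

The cycle is *optimal* if $\rho=0$. Lemma 3.1 and a measurable choice of target give an optimal cycle from every point. The regret of a sequence of cycles is $r=\mathbb E\sum_j\rho_j$. Redirecting one intervention, in order to start a new sequence wherever we like in $Y$, changes $r$ by at most $C$.

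**Lemma 3.2.** *Every cycle satisfies*

$$\mathbb E[\tau|\mathcal F_0]\le C(1+\rho),\qquad\mathbb E(\tau-t)^+\le C\big(\mathbb P(\tau>t)+\mathbb E\rho\big).$$

*For an optimal cycle, the part remaining after any stopping time is optimal, and each conditional moment of $\tau$ is bounded. Moreover, almost surely,*

$$u(X_\tau)+\phi=\mathcal Mu(X_\tau),\qquad y'\in Y_u:=\{y\in Y:u(y)\ge\mathcal Mu(y)\}.$$

*Proof.* The first bound follows from (3.2). By the supermartingale property, the part remaining after a stopping time has expected regret at most $\mathbb E\rho$. Applying the first bound to that part gives the second bound, and gives geometric tails when $\rho=0$.

If $\rho=0$, then $u(X_\tau)+\phi=\mathcal Mu(X_\tau)=u(y')-c(X_\tau,y')$. By [H3], $\mathcal Mu(X_\tau)\ge\mathcal Mu(y')-c(X_\tau,y')$. Hence $y'\in Y_u$. $\Box$

**Lemma 3.3.** *Let $(y_i,\tau_i,y_i')$ be cycles starting in $Y$. Suppose that $\mathbb E\rho_i\to0$ and that the total variation distance between the laws of $y_i$ and $y_i'$ tends to $0$. Let $\alpha_i\in[-\infty,\infty]$ be $\mathcal F_0$-measurable. Then a subsequence of $(\alpha_i,y_i,\tau_i,y_i')$ converges in law to some $(\alpha,y,\tau,y')$, where $(y,\tau,y')$ is an optimal stationary cycle and $\alpha$ is $\mathcal F_0$-measurable. Along it, $\mathbb E\tau_i\to\mathbb E\tau$.*

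*Proof.* The joint laws of these variables, the Brownian motions and the uncontrolled paths are tight. In a limit, $X$ solves (2.1), because it is approximated in probability, uniformly in $i$, by Euler schemes, which are continuous functions of $(y,W)$.

The increments of $W$ after $t$ remain independent of $(\alpha,y,W_{\cdot\wedge t},\psi(\tau,y'))$ for every continuous $\psi$ supported in $\{\tau\le t\}$. So $W$ is a Brownian motion in the right-continuous filtration generated by these variables, and the limit is a stationary cycle.

By Lemma 3.2, $\limsup_i\mathbb E(\tau_i-t)^+\le C/t$. Hence $\mathbb E\tau_i$ and $\mathbb E\rho_i$ converge to $\mathbb E\tau$ and $\mathbb E\rho$. $\Box$

We apply this lemma by *averaging*. Choose one of $L$ consecutive cycles uniformly at random, including the index and the past in $\mathcal F_0$. The result is a cycle with expected regret $r/L$, whose initial and final laws are at distance at most $1/L$. If the sequence starts outside $Y$, we omit its first cycle.

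Averaging optimal cycles shows that an optimal stationary cycle exists. Every stationary cycle has $\mathbb E\rho=\phi-\mathbb E[R-\lambda\tau]$. Therefore

$$\phi=\Phi(\lambda),$$

and optimality of a stationary cycle does not depend on the choice of bias. An optimal stationary cycle has $-\mathbb E\tau\in\partial\Phi(\lambda)$ and $\mathbb ER=F(\mathbb E\tau)$. Applying Lemma 3.3 to optimal stationary cycles at $\lambda'\to\lambda\pm$ shows that both values $\mathbb E\tau=-\Phi'(\lambda\pm)$ occur.

Let $u^\delta$ be a bias at $\lambda+\delta$, and put

$$\chi_\delta=\frac{u-u^\delta}{\delta},\qquad m_\delta=\frac{\Phi(\lambda)-\Phi(\lambda+\delta)}{\delta},\qquad\Delta^\delta=\tau-m_\delta+\chi_\delta(y')-\chi_\delta(y).$$

For every cycle,

$$\rho+\delta\,\mathbb E[\Delta^\delta|\mathcal F_0]\ge0,\tag{3.3}$$

because the left side is its regret at $\lambda+\delta$.

### 3.2. The variance of optimal cycles

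From now on $\lambda>\lambda_0$ and $\Phi(\lambda)>0$. We have no global bound on $\chi_\delta$ as $\delta\to0$. The next result bounds its increments along optimal stationary cycles.

**Proposition 3.4.** *Let $\delta_i\to0$ have constant sign, let $u^{\delta_i}\to u$ uniformly, and put $m=\lim m_{\delta_i}$. Let $(y,\tau,y')$ be an optimal stationary cycle with $\mathbb E\tau=m$. There are a subsequence and a bounded Borel function $\chi$ on $Y$ such that, with $D=\tau-m+\chi(y')-\chi(y)$:*

*(i) almost surely, $\chi_{\delta_i}(z_i')-\chi_{\delta_i}(z_i)\to\chi(y')-\chi(y)$ for all sequences $(z_i,z_i')\to(y,y')$;*

*(ii) $\mathbb E[D|\mathcal F_0]=0$;*

*(iii) $\mathbb ED^2\ge v_0$, where $v_0>0$ depends only on the data and $\lambda$.*

*Proof.* **Step 1.** The law $\pi$ of $y$ is carried by $Y_u$. Choose $\varrho>0$, depending only on the data and $\lambda$, such that within distance $3\varrho$ of $Y_u$ the operator $\mathcal L$ is uniformly elliptic and $u+\phi-\mathcal Mu\ge\phi/2$. Partition $Y_u$ into finitely many Borel cells $Q_l\subset B(o_l,\varrho)$ with $o_l\in Y_u$, and discard the $\pi$-null cells.

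For large $i$, the closure of $B_l=B(o_l,3\varrho)$ lies in the continuation regions of both $u$ and $u^{\delta_i}$. So $\chi_{\delta_i}(X_t)+t$ is a martingale until the exit from $B_l$. Thus $\chi_{\delta_i}$ is a classical solution of $\mathcal L\chi_{\delta_i}=-1$ in $B_l$.

Write $l\to l'$ if $\mathbb P(y\in Q_l,\,y'\in Q_{l'})>0$. By stationarity these probabilities form a balanced flow. Hence the cells split into strongly connected classes, with no arrows between different classes. Fix a class $\mathcal C$.

**Step 2.** Let $\mathsf s$ be the sign of $\delta_i$, let $w_i=\mathsf s\chi_{\delta_i}$, and let $a_i$ be the supremum of $w_i$ over the cells of $\mathcal C$. By (3.3) and Lemma 3.2, every optimal cycle satisfies

$$w_i(y)\le C+\mathbb E[w_i(y')|\mathcal F_0].\tag{3.4}$$

On $\{y\in Q_l\}$ with $l\in\mathcal C$, our cycle leaves $B_l$ before it stops, and its target lies in a cell of $\mathcal C$. Apply (3.4) to the part after the exit. This gives $w_i\le a_i+C$ at the exit point. The exit law has full support, so the bound holds on $\partial B_l$, and then on $B_l$ with a larger $C$.

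Thus $p_i=a_i+C-w_i$ is nonnegative on these balls, and $|\mathcal Lp_i|=1$. Harnack's inequality [6, Chapter 9] gives

$$\sup_{B(o_l,2\varrho)}p_i\le C\Big(1+\inf_{B(o_l,2\varrho)}p_i\Big).$$

If $l\to l'$, integrating (3.4) over $\{y\in Q_l\}$ gives $\inf_{Q_{l'}}p_i\le C(1+\sup_{Q_l}p_i)$, with $C$ independent of $i$. By the definition of $a_i$, some cell has $\inf_{Q_l}p_i\le C$. Following the arrows, we find that $p_i$ is bounded on $\bigcup_{l\in\mathcal C}B(o_l,2\varrho)$, uniformly in $i$.

By interior estimates, a subsequence of $\chi_{\delta_i}-\mathsf sa_i$ converges locally uniformly on this open set to a solution $\chi^{\mathcal C}$ of $\mathcal L\chi^{\mathcal C}=-1$. Do this for each class. Put $\chi=\chi^{\mathcal C}$ on the cells of $\mathcal C$, and $\chi=0$ outside all cells. This proves (i).

**Step 3.** Passing to the limit in (3.3) gives $\mathsf s\,\mathbb E[D|\mathcal F_0]\ge0$. Since $\mathbb ED=0$, (ii) follows.

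On $\{y\in Q_l\}$, let $e$ be the exit time from $B(o_l,3\varrho/2)$, and put

$$I=e+\chi^{\mathcal C}(X_e)-\chi(y)=\int_0^e\langle\nabla\chi^{\mathcal C},\sigma\,dW\rangle.$$

The same limit for the part after $e$ gives $\mathsf s(\mathbb E[D|\mathcal F_e]-I)\ge0$. Both terms have mean zero, so they are equal. Hence $\mathbb ED^2\ge\mathbb E\int_0^e|\sigma^*\nabla\chi^{\mathcal C}|^2ds$.

Multiply $\mathcal L\chi^{\mathcal C}=-1$ by a cutoff function and integrate by parts once. This bounds $\|\nabla\chi^{\mathcal C}\|_{L^2(B(o_l,\varrho))}$ from below. The Green function of $B(o_l,3\varrho/2)$ is bounded below on $B(o_l,\varrho)^2$. This proves (iii). $\Box$

By Lemma 3.1, sequences as in the proposition exist for either sign, with a suitable bias $u$. For the repeated cycle,

$$T_n-mn=D_1+\dots+D_n+\chi(y_0)-\chi(y_n),\tag{3.5}$$

where the $D_j$ are stationary martingale differences with bounded conditional fourth moments. Hence $\operatorname{Var}(T_n)/n\to\mathbb ED^2$, and $\mathbb E[(T_n-mn)^4|y_0]\le Cn^2$. In particular

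$$0<v(m)<\infty\qquad\text{for }m=-\Phi'(\lambda\pm).$$

**Lemma 3.5.** *Suppose that $m=-\Phi'(\lambda)$ exists, and let $q<v(m)$. There are $B_0,\eta>0$ with the following property. Let $0<\delta\le\eta$ and $\|u^\delta-u\|\le\eta$. Consider a cycle starting in $Y$, with $\mathbb E\rho\le\eta$, whose initial and final laws are at distance at most $\eta$. Then every $\mathcal F_0$-measurable $\alpha$ satisfies*

$$\mathbb E\big[(\Delta^\delta-\alpha)^2\wedge B_0^2\big]\ge q.$$

*Proof.* Otherwise take counterexamples with $B_0=i$ and $\eta=1/i$, and apply Lemma 3.3. The limit has $\mathbb E\tau=m$, since $\Phi$ is differentiable at $\lambda$. Skorokhod's representation, Proposition 3.4(i) and Fatou's lemma give $\mathbb E(D-\alpha)^2\le q$. By Proposition 3.4(ii), $\mathbb ED^2\le q<v(m)$. This contradicts (3.5). $\Box$

### 3.3. Loops and regular points

Let $\mathcal Q$ be a countable base of relatively open subsets of $Y$. Take $Q\in\mathcal Q$, positive rationals $q,q',\eta$ and an integer $K$. Let $G=G(Q,q,q',\eta,K)$ be the set of $m'>0$ at which $F'$ exists and for which the following holds.

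For every integer $L\ge K$ there is a sequence of cycles, starting from a random point of $Q$ and stopped after an adapted number $\ell\in[L,L+K]$ of cycles, such that $\Xi=T_\ell-m'\ell$ satisfies

$$|\mathbb E\Xi|\le K,\qquad\mathbb E\Xi^2\le qL,\qquad\mathbb E\Xi^4\le q'L^2,\qquad\mathbb E\sum_{j\le\ell}R_j\ge\mathbb E[\ell F(m')+F'(m')\Xi]-\eta.$$

Here the last intervention is charged $\sup_{z\in Q}c(x_\ell,z)$. We call such a sequence a *loop with parameter $m'$*. Loops can be concatenated, each ending where the next one starts.

Suppose that $\lambda=F'(m)$ and that $u$ oscillates by at most $\eta$ on $Q$. Since $\Phi(\lambda)=F(m)-\lambda m$, the regret at $\lambda$ of a loop ending in $Q$ is at most

$$\mathbb E\ell\,\big[F(m)+\lambda(m'-m)-F(m')\big]+K|F'(m')-\lambda|+2\eta.\tag{3.6}$$

**Lemma 3.6.** *Let $m$ be binding, let $\Phi$ be differentiable at $\lambda=F'(m)$, and let $q>v(m)$. There is $q'$ such that, for every $\eta$, we have $m\in G(Q,q,q',\eta,K)$ for some $Q$ and $K$. The set $Q$ can be taken of arbitrarily small diameter, and charged by the target law of an optimal stationary cycle.*

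*Proof.* Repeat an optimal stationary cycle with target law $\pi$ and $\mathbb ED^2<q$. By Birkhoff's theorem, $L^{-1}\sum_{j\le L}D_j^2$ converges in $L^1$ to a variable $\Sigma$ with $\mathbb E\Sigma<q$. Choose a small $Q$ such that $A=Q\cap\{z:\mathbb E[\Sigma|y_0=z]<q\}$ has $\pi(A)>0$, and condition on $y_0\in A$.

Let $\ell$ be the first $j\ge L$ with $y_j\in A$, capped at $L+K_0$. Let $\Omega_A$ be the invariant event that $A$ is visited infinitely often. By Poincaré recurrence and stationarity,

$$\mathbb P(y_0\in A,\ y_\ell\notin A)\le\mathbb P(\Omega_A,\ y_0,\dots,y_{K_0}\notin A).$$

The right side does not depend on $L$ and tends to $0$ as $K_0\to\infty$.

Optimality gives $\mathbb E\sum_{j\le\ell}R_j=\mathbb E[\ell F(m)+\lambda\Xi+u(y_0)-u(y_\ell)]$. So the reward inequality holds for $Q$ small and $K_0$ large. The three moment bounds follow from (3.5) once $K$ is large compared with $K_0$. The constant $q'$ depends only on the cycle. $\Box$

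Call $p$ a *thick point* of a set $E\subset\mathbb R$ if $\operatorname{dist}(p+\delta,E)=o(|\delta|)$. By Lebesgue's density theorem for the closure of $E$, almost every point of $E$ is thick, whether or not $E$ is measurable. Fix one bias $u_\lambda$ for each $\lambda>\lambda_0$.

**Definition 3.7.** A multiplier $\lambda>\lambda_0$ is *regular* if $\Phi(\lambda)>0$, $\Phi''(\lambda)$ exists, and $\lambda$ is a thick point of $\{\lambda':\|u_{\lambda'}-u_\lambda\|<\eta\}$ for every $\eta>0$. A binding $m$ is *regular* if $F''(m)$ exists, $\Phi$ is differentiable at $F'(m)$, and $m$ is a thick point of every set $G$ that contains it. $\Box$

The biases form a separable set, so almost every $\lambda$ with $\Phi(\lambda)>0$ is regular. There are countably many sets $G$, so almost every binding $m$ is either regular or interior to an interval on which $F$ is affine.

Finally, $F'$ and $-\Phi'$ are inverse to each other, and a function maps null sets of points of differentiability to null sets. Hence the correspondence $\lambda=F'(m)$ between $\{F''<0\}$ and $\{\Phi''>0\}$ preserves null sets in both directions. On these sets $|F''(m)|=1/\Phi''(\lambda)$.

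## 4. A central limit theorem for nearly optimal controls

In this section $u=u_\lambda$, $S_n=T_n-mn$ and $v=v(m)$. Let $\Gamma$ be a standard Gaussian variable. For $a,q>0$ and convex $\varphi\ge0$ put

$$w(t,\xi)=-aq\log\mathbb E\exp\Big(-\frac{\varphi(\xi+\sqrt{qt}\,\Gamma)}{aq}\Big),\qquad0\le t\le1.$$

We write $\mathcal E_a\varphi=w(1,\cdot)$ when $q=v$. With primes for derivatives in $\xi$, the function $w$ solves the Hamilton–Jacobi–Bellman equation

$$\partial_tw=\frac q2w''+\min_\gamma\Big[\gamma w'+\frac a2\gamma^2\Big]=\frac q2w''-\frac{(w')^2}{2a}.\tag{4.1}$$

It is convex in $\xi$ by Prékopa's theorem. If the derivatives of $\varphi$ of every order $\ge2$ are bounded, so are those of $w$. Indeed, they are sums of joint cumulants of $\varphi',\varphi'',\dots$ under a law that is more log-concave than a Gaussian of variance $q$. If $\varphi'$ is bounded, so is $w'$.

We show that the least value of $r+\mathbb E\varphi(\xi+S_n/\sqrt n)$ is asymptotically $\mathcal E_a\varphi(\xi)$, with $a=|F''(m)|$.

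### 4.1. The lower bound

Let $\lambda$ be regular, let $m=-\Phi'(\lambda)$, and let $a>0$ satisfy $a\Phi''(\lambda)\le1$. Put $H_B(\xi)=\sup_{|z|\le B}(2z\xi-z^2)$.

**Lemma 4.1.** *The following hold uniformly over all sequences of $L$ cycles, as $L\to\infty$.*

*(i) Uniformly for $p$ in bounded sets, $r+p\,\mathbb ES_L/\sqrt L\ge-p^2/(2a)-o(1)$.*

*(ii) For $0<q<v$ there are $B$ and $C$ such that $\mathbb EH_B(S_L/\sqrt L)\ge q-Cr$ for all large $L$.*

*Proof.* (i) By regularity, for small $\delta'\ne0$ we can choose $\delta$ with $1\le\delta/\delta'\to1$ and $\|u_{\lambda+\delta}-u\|\to0$ as $\delta'\to0$. Take $\delta'=p/\sqrt L$. Summing (3.3) gives

$$r+\delta\,\mathbb ES_L+L\big[\Phi(\lambda+\delta)-\Phi(\lambda)+m\delta\big]+2\|u_{\lambda+\delta}-u\|\ge0.$$

Multiply by $\delta'/\delta\le1$ and expand $\Phi$.

(ii) Since $H_B\ge0$, it suffices to find $p>0$ such that $\mathbb EH_B(S_L/\sqrt L)\ge q$ whenever $r\le p^2$ and $L$ is large. Fix $q<q_1<q_2<v$, and take $B_0$ from Lemma 3.5 for $q_2$. Given $p$, choose $\delta$ as above, and let $\Delta_j$ be the variable $\Delta^\delta$ of the $j$-th cycle.

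Let $\hat D_j$ be the truncation of $\Delta_j-\alpha_j$ to $[-B_0,B_0]$. Here $\alpha_j$ is predictable and is chosen, by the intermediate value theorem, so that $\hat D_j$ is a martingale difference. Conditionally on the past, the mean of $\hat D_j\Delta_j$ is then at least that of $\hat D_j^2$. Averaging and Lemma 3.5 give $\sum_j\mathbb E\hat D_j^2\ge q_2L$ for large $L$.

Stop the martingale $\sum\hat D_j$ when its modulus first exceeds $B_1\sqrt L$, and call its final value $\zeta$. By Doob's inequality this stopping occurs with probability at most $B_0^2/B_1^2$. So, for $B_1$ large and independent of $p$,

$$\mathbb E\zeta^2\ge q_1L,\qquad|\zeta|\le B\sqrt L,\qquad B=B_0+B_1.$$

Let $e_j$ be the conditional mean of $\Delta_j$ given the past. For large $L$,

$$\Big|\sum_j\Delta_j-S_L\Big|\le L|m-m_\delta|+2\|\chi_\delta\|\le Cp\sqrt L.$$

Part (i), applied with $-p$, gives $\mathbb ES_L\le Cp\sqrt L$. By (3.3), $e_j\ge-\rho_j/\delta$. Hence

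$$\mathbb E\sum_j|e_j|\le\mathbb E\sum_je_j+2r/\delta\le Cp\sqrt L.$$

Since $\mathbb E[\zeta\sum_j(\Delta_j-e_j)]\ge\mathbb E\zeta^2$, we obtain $\mathbb E[\zeta S_L]\ge\mathbb E\zeta^2-CBpL$. Therefore

$$\mathbb EH_B(S_L/\sqrt L)\ge\big(2\mathbb E[\zeta S_L]-\mathbb E\zeta^2\big)/L\ge q_1-2CBp.$$

Here $C$ and $B$ do not depend on $p$, so a small $p$ completes the proof. $\Box$

These inequalities are linear in the law of the sequence, and conditioning on an event of the past leaves a sequence of cycles. So they also hold conditionally on the past, with $p$ depending on the past. The same applies to the next result.

**Proposition 4.2.** *Let $\varphi\ge0$ be convex and Lipschitz. Uniformly in $\xi\in\mathbb R$ and over all sequences of $n$ cycles,*

$$r+\mathbb E\varphi(\xi+S_n/\sqrt n)\ge\mathcal E_a\varphi(\xi)-o(1).$$

*Proof.* By mollification we may assume that all derivatives of $\varphi$ are bounded. Convexity and Lemma 4.1(i) give $\mathbb E\varphi(\xi+S_n/\sqrt n)\ge\varphi(\xi)-r/2-C$, while $\mathcal E_a\varphi\le\varphi+C$. So we may assume $r\le C$.

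Fix $q<v$ and an integer $N$. Cut the sequence into $N$ blocks of lengths $L=\epsilon n$, where $\epsilon=1/N+O(1/n)$. Consider one block. Let $Z=\xi+S/\sqrt n$ be the position at its start, $h$ the increment of this position, and $t$ the fraction of the cycles that come after the block. Since $w$ is convex and $w'''$ is bounded,

$$w(t,Z+h)\ge w+w'h+\tfrac\epsilon2\,(w''-C\sqrt\epsilon)^+H_B(h/\sqrt\epsilon),$$

where $w$, $w'$ and $w''$ are evaluated at $(t,Z)$.

Let $r'$ be the conditional regret of the block. Lemma 4.1 with $p=\sqrt\epsilon\,w'$, together with (4.1), gives

$$(1+C\epsilon)\,r'+\mathbb E[w(t,Z+h)\,|\,\text{past}]\ge w(t+\epsilon,Z)-C\epsilon^{3/2}-o(1).$$

Summing over the blocks, $r+\mathbb E\varphi(\xi+S_n/\sqrt n)\ge w(1,\xi)-CN^{-1/2}-o(1)$. Let $N\to\infty$ and then $q\uparrow v$. The last limit is uniform in $\xi$ because $\varphi$ is Lipschitz. $\Box$

### 4.2. The upper bound

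**Proposition 4.3.** *Let $m$ be regular, let $\lambda=F'(m)$, and let $a>0$ satisfy $a\ge|F''(m)|$. Let $\varphi\ge0$ be smooth and convex, with bounded derivatives of every order $\ge2$, and let $P,\eta_0>0$. There is $Q\in\mathcal Q$ such that, for all large $n$ and all $|\xi|\le P$, some sequence of $n$ cycles starting in $Q$ satisfies*

$$r+\mathbb E\varphi(\xi+S_n/\sqrt n)\le\mathcal E_a\varphi(\xi)+\eta_0.$$

*The set $Q$ can be taken of arbitrarily small diameter, and charged by the target law of an optimal stationary cycle.*

*Proof.* Fix a rational $q>v$ close to $v$, and take $q'$ from Lemma 3.6. Let $\epsilon=1/N$ and $\eta=\epsilon^2$. Choose $Q$ and $K$ with $m\in G(Q,q,q',\eta,K)$ and $\operatorname{osc}_Qu\le\eta$. Below, $C$ does not depend on $N$, and $o(1)$ refers to $n\to\infty$.

We run $N$ loops with $L=\lfloor n/N\rfloor-K$. Before the $i$-th loop let $Z=\xi+S/\sqrt n$ and $t=1-i\epsilon$. Put $\gamma=-w'(t,Z)/a$ if $|Z|\le n^{1/4}$, and $\gamma=0$ otherwise. Since $m$ is a thick point of $G$, we can choose the parameter $m'$ of the loop, in a countable dense subset of $G$, so that

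$$\sqrt n\,(m'-m)=\gamma+o(1)(1+|Z|).$$

The next position is $Z'=Z+\epsilon\gamma+\Xi/\sqrt n+o(1)(1+|Z|)$. The moment bounds on $\Xi$ and the bound $|\gamma|\le C(1+|Z|)$ give $\mathbb EZ'^4\le(1+C\epsilon)\mathbb EZ^4+C\epsilon$ for large $n$. So $\mathbb EZ^4\le C$ at every step.

By (3.6), the conditional regret of the loop is at most $\epsilon a\gamma^2/2+2\epsilon^2+o(1)(1+Z^2)$. By Taylor's formula and $w''\ge0$,

$$\mathbb E[w(t,Z')\,|\,\text{past}]\le w+\epsilon\gamma w'+\tfrac{\epsilon q}2w''+\big(C\epsilon^{3/2}+o(1)\big)(1+|Z|^3).$$

Add these two bounds and use (4.1). The event $|Z|>n^{1/4}$ contributes $o(1)$, by the fourth moment bound. So the expected regret of the loop plus $\mathbb Ew(t,Z')$ is at most $\mathbb Ew(t+\epsilon,Z)+C\epsilon^{3/2}+o(1)$.

Summing gives the bound $w(1,\xi)+CN^{-1/2}+o(1)$. At most $N(K+1)$ cycles remain. We take them optimal, which changes the bound by $o(1)$. $\Box$

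Large deviations are corrected by a cruder construction.

**Lemma 4.4.** *Let $m$ be regular and $\lambda=F'(m)$. There are $C_1,\delta_0>0$ such that, for all large $L$ and all $|s|\le\delta_0L$, some sequence of $L$ cycles starting in $Y$ satisfies*

$$r\le C_1(1+s^2/L),\qquad\mathbb E(S_L-s)^4\le C_1L^2.$$

*If $m$ is binding and interior to an interval on which $F$ is affine, the same holds with $r\le C_1$.*

*Proof.* In the regular case fix one set $G\ni m$ from Lemma 3.6, and put $h=2\max(|s|/L,L^{-1/2})$. By thickness there are $m_\pm\in G$ with $\pm(m_\pm-m)\in[h,2h]$. Run one loop with each parameter, choosing their lengths so that

$$L_++L_-=L-2K,\qquad L_+(m_+-m)+L_-(m_--m)=s+O(1).$$

Both lengths are of order $L$. Complete the sequence with optimal cycles and use (3.6).

In the affine case take $m_\pm=-\Phi'(\lambda\mp)$. Instead of loops, repeat optimal stationary cycles with these mean lengths, and use (3.5). $\Box$

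## 5. When the budget is binding

Let $m$ be binding, $\lambda=F'(m)$ and $T=mn$. Then $\phi=\Phi(\lambda)>0$ and $nF(m)=\lambda T+n\phi$. Let $\mathcal G_n(\kappa)$ be the infimum of $r+\kappa\,\mathbb E|S_n|$ over sequences of $n$ cycles starting at $x$.

**Lemma 5.1.** *There are $\kappa_1,\kappa_2,C>0$, independent of $n$ and $x$, such that*

$$\mathcal G_{n+1}(\kappa_1)-C\le nF(m)-V_0^n(mn,x)\le\mathcal G_n(\kappa_2)+C.$$

*Proof.* For $n$ cycles, $\mathbb E\sum R_j=nF(m)+\lambda\,\mathbb ES_n-r+O(1)$. Since $c\ge0$, their gain on $[0,T]$ is at least $\mathbb E\sum R_j-\|f\|\,\mathbb E|S_n|-\|g\|$. This gives the right inequality.

Conversely, take a control with $N\le n$ interventions in $[0,T]$. Add one more at time $T$, and continue with optimal cycles until there are $n+1$ in all. Optional sampling at the index $N+1$ gives $J\le\lambda T+\phi\,\mathbb EN-r+C$. Moreover $T_{n+1}\ge T$ and $\mathbb E(T_{n+1}-T)\le C\,\mathbb E(n-N)$. Since $\phi>0$, the left inequality follows. $\Box$

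**Theorem 5.2.** *Assume [H1]–[H4]. For almost every binding $m$, uniformly in $x$,*

$$V_0^n(mn,x)=nF(m)-\frac\beta2\log n+o(\log n).$$

*Here $\beta=|F''(m)|\,v(m)\in(0,\infty)$ if $F''(m)<0$, and $\beta=0$ if $F''(m)=0$.*

*Proof.* We estimate $\mathcal G_n$. Fix $A\ge2$ and cut the sequence into stages. When $t$ cycles remain, put $t'=\lfloor t/(1+A^2)\rfloor$ and let the next stage have $L=t-t'$ cycles. For large $t$ we have $A^2\le L/t'\le2A^2$. The constants $C$ below do not depend on $A$.

**Step 1. Lower bound.** There is nothing to prove if $F''(m)=0$. Otherwise we may assume that $\lambda$ is regular. Take $a=|F''(m)|$ and $\varphi(\xi)=A|\xi|$. The density of $\xi+\sqrt v\,\Gamma$ at $\xi'$ is at most $Ce^{(|\xi'|-|\xi|)/\beta}$. Hence

$$\mathcal E_a\varphi(\xi)\ge\beta\log A+|\xi|-C.$$

Let $S$ and $S'$ be the deviations before and after a stage, and $r'$ its regret. For large $t$, Proposition 4.2 gives

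$$r'+\mathbb E|S'|/\sqrt{t'}\ge\mathbb E|S|/\sqrt t+\beta\log A-C.$$

Sum over the stages until $t$ falls below a large constant. There are $\log n/\log(1+A^2)-O(1)$ such stages. At that point Lemma 3.2 gives $\mathbb E|S|\le\mathbb E|S_n|+C(t+r'')$, where $r''$ is the regret of the remaining cycles. Choose the constant so large that this last $t$ satisfies $t^{-1/2}\le\min(\kappa_1,1/C)$. Then

$$\liminf_{n\to\infty}\frac{\mathcal G_n(\kappa_1)}{\log n}\ge\frac{\beta\log A-C}{\log(1+A^2)}.$$

The right side tends to $\beta/2$ as $A\to\infty$.

**Step 2. Upper bound for regular $m$.** Take $a>0$ with $a\ge|F''(m)|$. Let $U(t,s)$ be the infimum of $r+\kappa_2\mathbb E|s+S_t|$ over sequences of $t$ cycles with any starting law in $Y$. An immediate first intervention gives $\mathcal G_n(\kappa_2)\le U(n-1,-m)+C$. We prove by induction on $t$ that

$$U(t,s)\le\frac{Ks^2}{t}+\frac{av\log A+C}{\log(1+A^2)}\log t+C_A,\tag{5.1}$$

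with $K$ independent of $A$. The criterion is Lipschitz in $s$, so nearly minimizing sequences can be chosen measurably in $s$ and concatenated.

Optimal cycles give $U(t,s)\le\kappa_2(|s|+Ct)$. This proves (5.1) for bounded $t$ if $C_A$ is large, and for $|s|>\delta_0t/2$ if $K$ is large. We also require $K\ge\max(a,4C_1)$.

In the remaining case put $\xi=s/\sqrt L$ and $\varphi(\xi)=2KA^2\xi^2$. Since $\xi^2\le2s^2/t$, the induction closes if some stage satisfies

$$r+\mathbb E\varphi(\xi+S_L/\sqrt L)\le K\xi^2/2+av\log A+C.$$

Lemma 4.4, applied with $-s$, makes the left side at most $C_1(1+\xi^2)+2KA^2\sqrt{C_1}$. This suffices when $|\xi|$ exceeds some $P=P(A)$. For $|\xi|\le P$ we use Proposition 4.3 and the Gaussian integral

$$\mathcal E_a\varphi(\xi)=\frac{av}2\log\Big(1+\frac{4KA^2}a\Big)+\frac{2KA^2\xi^2}{1+4KA^2/a}\le av\log A+C+\frac{a\xi^2}2.$$

This proves (5.1). Letting $A\to\infty$ and then $a\downarrow|F''(m)|$ gives $\limsup\mathcal G_n(\kappa_2)/\log n\le\beta/2$.

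**Step 3. The affine case.** Now use $t'=\lceil t^{3/4}\rceil$. If $|s|>\delta_0t/2$, then $U(t,s)\le Ks^4/t^3$ for $K$ large. Otherwise Lemma 4.4 gives a stage with bounded regret and $\mathbb E(s+S_L)^4/t'^3\le C$. By induction, $U(t,s)\le Ks^4/t^3+C\log\log(t+2)$. Hence $\mathcal G_n(\kappa_2)=o(\log n)$.

Lemma 5.1 completes the proof. $\Box$

## 6. When the budget is critical

Let $k_0=\sup_{\lambda>\lambda_0}\Phi(\lambda)$. The function $\Phi$ is convex, and it is nonpositive for $\lambda\ge\sup f$. So each $k\in(0,k_0)$ equals $\Phi(\lambda)$ for exactly one $\lambda>\lambda_0$, and this correspondence is locally bi-Lipschitz. These are the fixed costs at which intervening pays: $\lambda$ is the optimal long-run reward per unit time. Consider the condition

**[U]** All optimal stationary cycles at $\lambda$ have the same target law $\pi$.

**Remark 2.** Condition [U] is trivial if $Y$ is a point. In general it holds after an arbitrarily small perturbation of the cost. Let $(\psi_j)$ be dense in $C(Y;[0,1])$, and let $t_j$ be independent and uniform on $[0,\epsilon]$. Adding $\sum_j2^{-j}t_j\psi_j(y)$ to $c(x,y)$ preserves [H3]. For each $\lambda$, the value $\Phi(\lambda)$ is convex in $t_j$, so almost surely it is differentiable in every $t_j$. These derivatives determine $\int\psi_j\,d\pi$ for every optimal $\pi$. By Fubini's theorem, almost surely [U] holds for almost every $k$. $\Box$

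**Lemma 6.1.** *Assume [U], and let $Q\subset Y$ be relatively open with $\pi(Q)>0$. There is $N_1$ such that every sequence of $N_1$ cycles with $r\le1$ has a target in $Q$ with probability at least $\pi(Q)/2$.*

*Proof.* Otherwise averaging and Lemma 3.3 give an optimal stationary cycle whose target lies in $Q$ with probability at most $\pi(Q)/2$. $\Box$

For a control starting at $x$ and a bounded stopping time $s$, put

$$r(s)=u(x)-\mathbb E\Big[\int_0^s(f-\lambda)\,dt-\sum_{j\ge1:\,T_j\le s}\big(k+c(x_j,y_j)\big)+u(X_s)\Big].$$

Since $\phi=k$, this is the regret of the sequence that follows the control up to $s$ and is optimal afterwards. It is nondecreasing in $s$.

**Lemma 6.2.** *Under [U], the function $e(t,x)=V_k(t,x)-\lambda t-u(x)$ converges to a constant as $t\to\infty$, uniformly in $x$.*

*Proof.* For stopping times $s\le t$, the dynamic programming principle reads

$$e(t,x)=\sup\{\mathbb E\,e(t-s,X_s)-r(s)\}.\tag{6.1}$$

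So $\sup_xe(t,x)$ decreases to a limit $\bar e$, and $\inf_xe(t,x)$ increases to a limit $\underline e$. The function $V_k(t,\cdot)-\lambda t$ is the value of a stopping problem with running reward $f-\lambda$, whose obstacles are bounded and equicontinuous in $x$. As in Lemma 3.1, the functions $e(t,\cdot)$ are therefore equicontinuous.

Suppose that $\bar e>\underline e$. Fix $y^*$ in the support of $\pi$, and let $Q=Y\cap B(y^*,\varrho)$, with $\varrho$ as in Proposition 3.4. By Lemmas 6.1 and 3.2 there are $s_1,p_0>0$ such that every control with $r(s_1)\le1$ intervenes into $Q$ before time $s_1$ with probability at least $p_0$.

Let $\epsilon$ be small and $t$ large. Choose $x$ with $e(t,x)\ge\bar e-\epsilon$, and an $\epsilon$-optimal control. By [H3] we may assume that it has no simultaneous interventions. Then $r(s_1)\le3\epsilon$. Stopping at the first intervention into $Q$, or at $s_1$, we find $t'\in[t-s_1,t]$ and $y\in Q$ with $e(t',y)\ge\bar e-3\epsilon/p_0$. Hence $e(t',\cdot)\ge(\bar e+\underline e)/2$ on a ball around $y$ whose radius does not depend on $t$.

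Now use optimal cycles from an arbitrary point. With probability at least $p_0$ they reach $Q$ before time $s_1$. By ellipticity, with conditional probability at least some $p_1>0$, the path then stays in $B(y^*,3\varrho)$ until time $s_1+1$ and ends in the ball around $y$. So (6.1) gives

$$\inf_xe(t'+s_1+1,x)\ge\inf_xe(t',x)+p_0p_1(\bar e-\underline e)/2.$$

This is impossible for large $t$. $\Box$

The next lemma shows that a comfortable reserve of interventions can be preserved cheaply.

**Lemma 6.3.** *Let $m$ be regular, let $\pi$ be the target law of an optimal stationary cycle at $\lambda=F'(m)$, and let $\kappa>0$. There are $A$ and $K$ with the following property. For all $t\ge1$ and $\xi\in\mathbb R$, and from $\pi$-almost every point, some sequence of $t$ cycles satisfies*

$$r+\kappa\,\mathbb E(\xi\sqrt t+S_t)^-\le\psi(\xi):=\begin{cases}K\big(1+(\xi^-)^2\big),&\xi<A,\\ KA/\xi,&\xi\ge A.\end{cases}$$

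*Proof.* The function $\psi$ is nonincreasing. Suppose that $\mathbb EZ^4\le C$. Splitting according to whether $|Z|\le\xi/5$ gives

$$\mathbb E\psi(\sqrt2\,\xi+Z)\le\frac{5KA}{6\xi}+\frac{CK}{\xi^2}\le\psi(\xi)\qquad(\xi\ge A),\tag{6.2}$$

provided $A$ is large. We fix $A$, then a large $t_0$, then a large $K$, and argue by induction on $t$.

If $t\le t_0$ or $\xi<-\delta_0\sqrt t/4$, repeat the stationary cycle to the end. The bound then follows from (3.5) for large $K$. Otherwise put $t'=\lfloor t/2\rfloor$ and $L=t-t'$. After $L$ cycles, $\xi$ is replaced by $\xi'=(\xi\sqrt t+S_L)/\sqrt{t'}$.

If $\xi\ge A$, repeat the stationary cycle $L$ times. There is no regret, and (3.5) and (6.2) give $\mathbb E\psi(\xi')\le\psi(\xi)$.

If $\xi<A$, intervene at once and use Lemma 4.4 for the other $L-1$ cycles, with $s=(2A-\xi)\sqrt t$. Draw the last target from $\pi$. The regret is at most $C(1+A^2+(\xi^-)^2)$, and (6.2) gives $\mathbb E\psi(\xi')\le\psi(2A)=K/2$. The sum is at most $\psi(\xi)$ for large $K$. $\Box$

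**Theorem 6.4.** *Assume [H1]–[H4]. The following holds for almost every $k\in(0,k_0)$. Let $\Phi(\lambda)=k$, $m=-\Phi'(\lambda)$ and $\beta=v(m)/\Phi''(\lambda)\in(0,\infty]$, and assume [U]. If $n,T\to\infty$ and $(mn-T)/\sqrt{nv(m)}\to z\in\mathbb R$, then, uniformly in $x$,*

$$V_k(T,x)-V_k^n(T,x)\longrightarrow-\beta\log\mathcal N(z).$$

*Proof.* We may assume that $\lambda$ is regular, and that $m$ is regular if $\Phi''(\lambda)>0$. Fix a small $\epsilon>0$. By Lemma 6.2, choose $s\ge1$ such that $e(t,\cdot)$ is within $\epsilon$ of its limit for $t\ge s$.

**Step 1. Lower bound.** Take a control with at most $n$ interventions. Bounding its gain after time $T-s$ by $V_k(s,\cdot)$ gives

$$V_k(T,x)-J\ge r(T-s)-2\epsilon.$$

The sequence that is optimal after $T-s$ has $T_{n+1}\ge T-s$. So, for large $n$, the function $\varphi(\xi)=A(\xi+z\sqrt v+\epsilon)^-$ vanishes almost surely at $S_{n+1}/\sqrt{n+1}$. Apply Proposition 4.2 at $\xi=0$ and let $A\to\infty$:

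$$\liminf\,(V_k-V_k^n)(T,x)\ge-av\log\mathcal N(z+\epsilon/\sqrt v)-2\epsilon.$$

Let $\epsilon\downarrow0$ and $a\uparrow1/\Phi''(\lambda)$. This proves the lower bound, and it settles the case $\beta=\infty$.

**Step 2. Reduction of the upper bound.** Let $a=1/\Phi''(\lambda)<\infty$. Choose $N$ with $V_k(s,\cdot)-V_k^N(s,\cdot)\le\epsilon$. Consider a sequence of at most $n-N$ cycles from $x$, with regret $r$ and total duration $T'$. Follow it until time $T-s$, waiting if it ends earlier. Then use an $\epsilon$-optimal control for $V_k^N(s,\cdot)$.

Since $s\ge1$, waiting adds at most $\kappa\,\mathbb E(T-T')^+$ to the regret, with $\kappa$ independent of $\epsilon$. Hence

$$(V_k-V_k^n)(T,x)\le r+\kappa\,\mathbb E(T-T')^++4\epsilon.\tag{6.3}$$

**Step 3. Construction of the sequence.** Take $\psi$ from Lemma 6.3. Choose $\Lambda\ge1/\epsilon$ with $\psi(\Lambda\epsilon/2)\le\epsilon$. There is a smooth convex $\varphi\ge0$, zero on $[\epsilon,\infty)$ and quadratic near $-\infty$, such that

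$$\psi(\Lambda'\xi)\le\epsilon+\varphi(\xi)\qquad\text{for all }\xi\in\mathbb R,\ \Lambda'\in[\Lambda,2\Lambda].$$

Because $\varphi$ vanishes on $[\epsilon,\infty)$, we have $\mathcal E_a\varphi(\xi)\le-\beta\log\mathcal N((\xi-\epsilon)/\sqrt v)$.

Take a small set $Q$ from Proposition 4.3, with $\eta_0=\epsilon$ and $P=2|z|\sqrt v+1$. By [U], $\pi(Q)>0$. From any point we can *enter* any prescribed law on $Q$, as follows. Use optimal cycles until a target falls in $Q$, or until $N_0$ cycles have been used, and redirect the last intervention. By repeated use of Lemma 6.1, the regret is at most $\epsilon$ if $Q$ is small and $N_0$ is large.

Put $n'=n-N-2N_0$, $t=\lfloor n'/(1+\Lambda^2)\rfloor$ and $L=n'-t$. The sequence has four phases:

1. enter the starting law of Proposition 4.3;
2. run its $L$ cycles, with $\xi=(mn'-T)/\sqrt L$;
3. enter the law $\pi(\cdot\,|\,Q)$;
4. run the $t$ cycles of Lemma 6.3, with parameter $(mn'-T+S_L)/\sqrt t$, where $S_L$ is the deviation in phase 2.

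The time spent in phases 1 and 3 only increases $T'$. Since $\sqrt{L/t}\in[\Lambda,2\Lambda]$ for large $n$,

$$r+\kappa\,\mathbb E(T-T')^+\le\mathcal E_a\varphi(\xi)+4\epsilon.$$

Here $\xi\to z\sqrt{v(1+\Lambda^{-2})}$. Insert this in (6.3), let $n\to\infty$ and then $\epsilon\downarrow0$. $\Box$

**Example.** Let $X$ be Brownian motion in $\mathbb R^d$, with $Y=\{0\}$, $c=0$ and $f(x)=-\min(|x|^2,1)$. Then $\lambda_0=-1$. For $0<\varrho<1$, the function $((\varrho^2-|x|^2)^+)^2/(2d+4)$ is, up to a constant, a bias at $\lambda=-d\varrho^2/(d+2)$. The optimal cycle stops on leaving $B(0,\varrho)$. With $m=\varrho^2/d$,

$$F(m)=-\frac{d^2m^2}{2(d+2)},\qquad v(m)=\frac{2m^2}{d+2},\qquad k=\Phi(\lambda)=\frac{d^2m^2}{2(d+2)}.$$

Hence, for almost every $m<1/d$ and almost every $k<1/(2d+4)$,

$$V_0^n(mn,x)=-\frac{d^2m^2}{2(d+2)}\,n-\frac{d^2m^2}{(d+2)^2}\log n+o(\log n),\qquad V_k-V_k^n\to-\frac{4k}{d+2}\log\mathcal N(z).$$

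As a check, take $d=1$ and the untruncated quadratic loss. The exact optimal loss in [15] is $\vartheta_nT^2/2$, and its recursion can be written $\vartheta_0=1$, $\vartheta_{n-1}=\vartheta_n+3\vartheta_n^2/(1-\vartheta_n)$. This gives $1/\vartheta_n=3n-2\log n+O(1)$. For $T=mn$ the loss is therefore $m^2n/6+(m^2/9)\log n+O(1)$, in agreement with the first formula. $\Box$
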